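# The Price of Memorization: How Weight Decay Decides When Generalization Fails

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier that follows a spurious feature can still fit its training set by memorizing the examples that contradict that feature. Bayat et al. (2024) state sufficient conditions for logistic regression with vanishing weight decay to behave in this way. We determine the phase diagram of their model, up to its critical boundaries, letting the dimension, feature scales, minority size and weight decay all vary with the sample size. The result corrects their conditions and replaces them with sharp ones. It also reveals a dependence on weight decay that max-margin analyses cannot see: with $k$ minority examples among $n$, failure can begin at dimension of order $k\log\log n$, with zero training error. Finally, we find the exact threshold for an idealized form of memorization-aware training.

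## 1 Introduction

A student of English can master the past tense with one rule and a list of irregular verbs. A perfect score on familiar verbs says little about whether the rule is right, because the list covers its mistakes. The student has reason to look for a better rule only when the list becomes too costly to keep.

Empirical risk minimization (ERM) faces the same choice. Bayat et al. (2024) study it in a linear model with a core feature, a spurious feature of scale $\gamma$, and $d$ example-specific features of scale $\sigma$. Their main theorem assumes weight decay $\lambda\to0$ with $\lambda\sqrt n\to\infty$, and makes three assertions:

0. ERM fits the training data.
1. If $\sigma\to0$, its test predictions follow the core feature.
2. If $\sigma$ is bounded below, $d\gg\log n$ and $\gamma\gg\sigma\sqrt{d/n}$, its test predictions follow the spurious feature.

This leaves a basic question: *where exactly does memorization take over, and how does weight decay move that point?* Our contributions are the following.

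- *A sharp phase diagram.* We characterize when ERM follows the core feature, the spurious feature, or neither. We drop the condition $\lambda\sqrt n\to\infty$, allow every dimension, and let the minority fraction vanish. Assertion 2 turns out to be false as stated.
- *A threshold governed by weight decay.* For a rare minority, the critical dimension grows logarithmically as weight decay is reduced, and then stops growing. We obtain its exact constant throughout.
- *A guarantee for memorization-aware training.* With ideal held-out predictions, the logit shift of Bayat et al. can raise the critical dimension by an unbounded factor. We determine the new threshold.

## 2 The Interplay between Weight Decay and Memorization in ERM

**Problem Setup and Preliminaries.** We use the model analyzed in the proof of Bayat et al., in which the core and spurious coordinates are noiseless.

**Setup 2.1.** An example has a label $y\in\{\pm1\}$, an attribute $a\in\{\pm1\}$, and an input
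$$x=(y,\ \gamma a,\ \sigma\epsilon)\in\mathbb R^{d+2},\qquad \epsilon\sim\mathcal N(0,I_d),$$
where $\gamma,\sigma>0$ and the noise vectors are independent. We condition on the training labels and attributes. There are $k\ge1$ *minority* examples, with $a=-y$, and $m=n-k$ *majority* examples. Put $q=k/n$ and $p=1-q$. If $a=y$ with a fixed probability $\rho$, then $q\to1-\rho$ almost surely.

With $\ell(t)=\log(1+e^{-t})$, ERM predicts $\hat y(x)=\operatorname{sign}(x^\top\hat w)$, where
$$\hat w=\arg\min_w\ \frac1n\sum_{i=1}^n\ell(y_ix_i^\top w)+\frac\lambda2\|w\|^2. \tag{1}$$

Let $\mathrm{err}_+$ and $\mathrm{err}_-$ be the test errors on the majority and the minority, and let $\Phi$ be the standard normal distribution function. We distinguish three phases, with limits taken in probability.

- **Core:** both errors tend to $0$, so $\mathbb P(\hat y=y)\to1$.
- **Spurious:** $\mathrm{err}_+\to0$ and $\mathrm{err}_-\to1$, so $\mathbb P(\hat y=a)\to1$.
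- **Noisy:** both errors stay away from $0$ and $1$, meaning that $\Phi^{-1}(\mathrm{err}_\pm)$ is bounded in probability.

### 2.1 Weight Decay Can Trigger Memorization

**Illustrative Scenarios.** Take $\gamma=5$. Each scenario follows from Theorem 2.2 and satisfies $\lambda\sqrt n\to\infty$. In each, the training error is zero with probability tending to one.

1. ***Many features need not cause failure.*** Let $\rho=0.9$, $\lambda=n^{-1/3}$, $\sigma=1$ and $d\sim\sqrt n$. All hypotheses of assertion 2 hold, yet ERM is in the core phase.
2. ***Faint features can cause failure.*** Keep $\rho$ and $\lambda$, and take $\sigma=n^{-1/4}$ and $d\sim n^{3/2}$. ERM is in the spurious phase. Assertion 1 therefore needs a rate for $\sigma\to0$.
3. ***A rare minority is memorized in low dimension.*** Let $k\sim n^{0.7}$, $\sigma=1$ and $\lambda=q/\log^6n$. ERM passes from the core phase to the spurious phase at $d\sim\frac{65}{12}k\log\log n$.

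**Theoretical Analysis.** Define
$$\Lambda=\log\frac1\lambda,\qquad M=\log\frac{q}{\lambda\Lambda},\qquad D=\sqrt{\frac dk},\qquad T=\sqrt{2\log\frac nk}.$$
All parameters may depend on $n$. Our standing assumptions are
$$n\to\infty,\qquad\lambda\to0,\qquad M\to\infty,\qquad\limsup q<\tfrac12,\qquad\liminf\gamma>0. \tag{2}$$
The condition $M\to\infty$ makes weight decay weak enough to fit the minority. It is automatic for fixed $\rho$.

The main boundary is given by an explicit index $\chi$. Put
$$\eta=\min\Big\{\frac M{D^2},\frac TD\Big\},\qquad W(z)=1+\frac z2+\frac{T^2}{2D^2z},$$
$$\chi=2q+\eta+\frac{1+\eta}{\gamma^2}+\frac{4p}{\sigma^2D^2\,W(\eta)},\qquad \nu=\frac{\sigma^2}{\gamma^2}\sqrt{\frac dn}. \tag{3}$$
Passing to subsequences, we assume that every parameter combination we use has a limit, possibly infinite, marked by a subscript $\infty$. Write $\delta=\lim d/n$. For $q_\infty>0$ and $N\sim\mathcal N(0,1)$, let
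$$\delta_*=\min_{b_0\in\mathbb R}\big[p_\infty\,\mathbb E(N-b_0)_+^2+q_\infty\,\mathbb E(N+b_0)_+^2\big].$$

**Theorem 2.2.** *Under Setup 2.1 and (2), the following hold.*

0. ***Perfect training accuracy.*** *ERM makes at most $4ke^{-M}=o(k)$ training errors. If $(1+\sigma^4)\lambda\Lambda^3\log^2n=o(q)$, then with probability tending to one it makes none.*

1. ***A sizeable minority and $d=O(n)$.*** *Suppose $q_\infty>0$ and $\delta<\infty$. ERM is in the core phase if $\delta<\delta_*$ or $\sigma_\infty=0$. It is in the noisy phase if $\delta>\delta_*$ and $\sigma_\infty>0$.*

2. ***All remaining regimes.*** *Suppose $q_\infty=0$ or $\delta=\infty$.*
   - *(a) If $\delta<1/2$ or $\nu_\infty=0$, ERM is in the core phase when $\chi_\infty>1$ and in the spurious phase when $\chi_\infty<1$.*
   - *(b) If $\delta>1/2$ and $\nu_\infty>0$, ERM is in the noisy phase.*

Every case left undecided lies on one of the boundaries $\delta=\delta_*$, $\delta=1/2$ and $\chi_\infty=1$. Appendix A proves the theorem and the next two corollaries.

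**Corollary 2.3 (Fixed correlation).** *Fix $\rho\in(1/2,1)$ and assume (2). ERM is in the spurious phase if*
$$\frac dn\to\infty,\qquad\gamma\gg\sigma\Big(\frac dn\Big)^{1/4},\qquad\lim\Big[\frac1{\gamma^2}+\frac{4\rho(1-\rho)\,n}{\sigma^2d}\Big]<2\rho-1.$$
*The first two conditions are necessary. So is the third, with $\le$ in place of $<$.*

Thus $d\gg\log n$ must be replaced by $d\gg n$, while the exponent in the condition on $\gamma$ improves from $1/2$ to the optimal $1/4$.

**Corollary 2.4 (Rare minority).** *Assume (2), $q\to0$, $\delta<1/2$, $\sigma_\infty>0$ and $\gamma_\infty>1$. Put $\theta=(\gamma^2+1)/(\gamma^2-1)$ and*
$$d_{\rm ERM}=k\,\min\Big\{\theta\log\frac{q}{\lambda\log(1/\lambda)},\ \ 2\theta^2\log\frac nk\Big\}.$$
*ERM is in the core phase if $\lim d/d_{\rm ERM}<1$, and in the spurious phase if $\lim d/d_{\rm ERM}>1$.*

On the first branch of the minimum, stronger weight decay makes ERM fail in *lower* dimension.

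## 3 The Reach of Memorization-Aware Training

Memorization-aware training (MAT) adds the logarithms of calibrated held-out probabilities to the logits (Bayat et al., 2024). We analyze its ideal form. The held-out model predicts $a$, and calibration assigns probability $p$ to the label $a$. The $i$th loss in (1) then becomes
$$\ell(y_ix_i^\top w+y_ia_i\Delta),\qquad\Delta=\log(p/q).$$
No shift is used at test time.

**Theorem 3.1.** *Assume (2).*

1. ***Sizeable minority.*** *If $q_\infty>0$, parts 1 and 2 of Theorem 2.2 hold unchanged for MAT.*
2. ***Rare minority.*** *Suppose $q\to0$, $d=o(n)$, $\sigma_\infty>0$ and $\gamma_\infty>1$. Put*
$$d_{\rm MAT}=k\,\min\Big\{\theta\log\frac1\lambda,\ \ 2\theta^2\log\frac nk\Big\}.$$
*MAT is in the core phase if $\lim d/d_{\rm MAT}<1$, and in the spurious phase if $\lim d/d_{\rm MAT}>1$.*

The proof is in Appendix B. In the third scenario, MAT moves the threshold from order $k\log\log n$ to order $k\log n$. Between the two thresholds, minority test accuracy tends to $0$ for ERM and to $1$ for MAT.

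## 4 Memorization: The Gain, the Cost, and the Balance

This section gives intuition for (3) when the minority is rare. The proofs do not rely on it.

**The Gain.** Let $r$ be the standard deviation that the example-specific weights add to a test logit. Aimed at the minority, these weights raise its training margins by about $rD$. Weight decay sets the required minority margin at about $M$. Memorization alone supplies that margin when $r=M/D$.

**The Cost.** The same weights perturb the majority margins. This raises the logarithm of the majority loss by about
$$\phi(r)=\max_{0\le\tau\le T}\Big(r\tau-\frac{\tau^2}2\Big).$$
The maximum stops at $T$ because the few examples further out in the tail can themselves be memorized. This function has the form of the free energy of the random energy model (Derrida, 1981).

**The Balance.** The ratio of marginal cost to marginal gain is $\phi'(M/D)/D=\eta$. The last term of $\chi$ adds the direct penalty on the example-specific weights. The two branches of $d_{\rm ERM}$ come from the quadratic and linear parts of $\phi$.

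## 5 Related Work

**Memorization and Spurious Correlations.** The explicit-noise model goes back to Sagawa et al. (2020). Apart from Bayat et al., the closest result is due to Puli et al. (2023). For the max-margin classifier with $\sigma=1$, they prove minority error above $1/2$ when $k<n/10$, $d\ge C_1k\log(3n)$ and $\gamma>C_2\sqrt{d/k}$. The proof of assertion 2 invokes this result, but $d\gg\log n$ does not imply its dimension hypothesis. Li (2026) studies a ridge-logistic shortcut transition for a population objective with two features.

**High-Dimensional Classification.** Behnia et al. (2022) and Lai and Muthukumar (2024) bound group errors when $d\gtrsim n^2\log n$. Mignacco et al. (2020), Kini et al. (2021) and Lyu et al. (2025) give exact limits for Gaussian mixtures when $d\asymp n$. Lyu et al. also treat polynomially rare classes for support vector machines.

Some of our secondary thresholds are familiar from other problems. The constant $1/2$ is the separability threshold of Cover (1965), and $\delta_*$ is its version with an intercept (Candès and Sur, 2020). The condition $\nu\to0$ has the form of the benign-overfitting condition of Cao et al. (2021). To our knowledge, the dependence on weight decay in (3) and in Theorem 3.1 is new.

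**Rare Groups and Logit Adjustment.** Owen (2007) showed that a very rare class enters logistic regression through its mean. Chaudhuri et al. (2023) traced worst-group failure to the tails of the majority. Both effects appear in our analysis. MAT builds on logit adjustment (Menon et al., 2021). Additive shifts are known to leave the unregularized limit unchanged (Kini et al., 2021). Theorem 3.1 identifies when weight decay makes them effective.

## 6 Conclusion

We located the point at which memorization replaces the core feature, and showed how weight decay and logit shifts move it. Behavior on the critical boundaries remains open. We have not treated noisy core features, weight decay outside (2), or MAT with imperfect held-out predictions.

## Appendix A: Proof of Theorem 2.2

**Notation.** Let $S$ and $L$ index the majority and the minority. Put $s_i=y_ia_i$ and $g_i=y_i\epsilon_i$. The matrix $G$ with rows $g_i$ has independent standard normal entries. Its blocks on $S$ and $L$ are $G_+$ and $G_-$, with average rows $\bar g_\pm$. Set
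$$D_+=\|G_+\|_{\rm op}/\sqrt m,\qquad D_-=\|G_-\|_{\rm op}/\sqrt k.$$
For $\hat w=(\hat w_y,\hat w_a,\hat w_\epsilon)$, write
$$c=\hat w_y,\qquad b=\gamma\hat w_a,\qquad v=\sigma\hat w_\epsilon,\qquad r=\|v\|,\qquad u_\pm=c\pm b.$$
The training margins are $t_i=u_{s_i}+g_i^\top v$, and $\mathrm{err}_\pm=\Phi(-u_\pm/r)$. The phase is therefore determined by $u_\pm/r$.

Statements below hold for all large $n$. The symbols $\lesssim$ and $\asymp$ hide constants independent of $n$, and $C_\varepsilon$ depends only on $\varepsilon$.

### A.1 Fixed-Point Inequalities

Like Bayat et al., we start from the dual weights. Put
$$\pi_i=\frac1{1+e^{t_i}},\qquad\alpha_i=\frac{\pi_i}{n\lambda},\qquad A=\sum_{i\in S}\alpha_i,\qquad B=\sum_{i\in L}\alpha_i.$$
Stationarity of (1) reads
$$c=A+B,\qquad b=\gamma^2(A-B),\qquad v=\sigma^2\sum_i\alpha_ig_i. \tag{4}$$
Almost surely $r>0$. Indeed, $v=0$ would force $\alpha$ to equal the deterministic positive weights of the noiseless problem, and then $\sum_i\alpha_ig_i=0$ has probability zero.

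Let $h_i=g_i^\top v/r$, and let $\bar h_\pm$ be the $\alpha$-weighted averages of $h_i$ over the two groups. Define
$$\mu_+=\log\frac p{\lambda A},\qquad\mu_-=\log\frac q{\lambda B},\qquad H=\sum_{i\in S}\frac{\alpha_i}A\log\frac{m\alpha_i}A\ge0.$$
Thus $e^{-\mu_\pm}$ is the group average of $\pi_i$.

**Lemma A.1.** *For every fixed $\varepsilon>0$:*

- *(a) $c\le\|\hat w\|\le2\Lambda$, $\ \mu_-\ge M-1$, and $\mu_+\ge M+T^2/2-2=\Lambda-\log\Lambda-2$.*
- *(b) $r/\sigma^2=A\bar h_++B\bar h_-$ and $\bar h_\pm\le\|\bar g_\pm\|\le D_\pm$. Also $r/\sigma^2\ge\sum_i\alpha_ig_i^\top e$ whenever $\|e\|\le1$.*
- *(c) $u_++r\bar h_+\le\mu_+-H$ and $u_-+r\bar h_-\le\mu_-$.*
- *(d) If a fraction at least $\beta$ of a group has $t_i\le t$, and $\beta e^{\mu_\pm}\ge2$, then $\mu_\pm\le t+\log(2/\beta)$.*
- *(e) $\mu_\pm\le u_\pm+(1+\varepsilon)rD_\pm+C_\varepsilon$.*

*Proof.* (a) The objective at $(\Lambda,0,0)$ is at most $\lambda(1+\Lambda^2/2)$. This bounds $\|\hat w\|$, and $A,B\le c$ gives the rest.

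(b) The identity and the last inequality follow from (4). Within a group, $\alpha_i$ decreases with $h_i$. By Chebyshev's sum inequality, the weighted average of $h_i$ is at most its plain average.

(c) On $S$ we have $t_i\le\log(1/\pi_i)=\mu_+-\log(m\alpha_i/A)$. Take the weighted average. Do the same on $L$, and drop the nonnegative relative entropy.

(d) We have $e^{-\mu_\pm}\ge\beta/(1+e^t)$, so $e^t\ge\beta e^{\mu_\pm}/2$.

(e) The group average of $h_i^2$ is at most $D_\pm^2$. Hence a fraction at least $1-(1+\varepsilon)^{-2}$ has $h_i\le(1+\varepsilon)D_\pm$. Apply (d). ∎

### A.2 Geometry of the Example-Specific Features

We use Gaussian concentration for Lipschitz functions and three published results.

*Singular values* (Davidson and Szarek, 2001). For $N_1\ge N_2$, the singular values of an $N_1\times N_2$ standard Gaussian matrix lie within $\sqrt{N_2}+t$ of $\sqrt{N_1}$ with probability at least $1-2e^{-t^2/2}$.

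*Relative Vapnik–Chervonenkis inequality* (see Boucheron et al., 2005, Theorem 5.1). For a class of sets of VC dimension at most $V\le m$, the empirical measure $P_m$ satisfies $P_m\ge P-t\sqrt P$ on the whole class with probability at least $1-4(2em/V)^Ve^{-mt^2/4}$.

*Gaussian min-max theorem* (Gordon, 1988; Thrampoulidis et al., 2015). Let $g,g'$ be independent standard Gaussian vectors. For compact domains and continuous $\psi$, put
$$P_1=\min_e\max_z\,[z^\top Ge+\psi(e,z)],\qquad P_2=\min_e\max_z\,[\|e\|g^\top z+\|z\|g'^\top e+\psi(e,z)].$$
Then $\mathbb P(P_1<0)\le2\mathbb P(P_2\le0)$. If the domains are convex and $\psi$ is convex-concave, also $\mathbb P(P_1>0)\le2\mathbb P(P_2\ge0)$.

Apply this to $z^\top(f-Ge)$, with $f$ a fixed vector and $z$ in the probability simplex. For $e$ on the unit sphere, $P_2$ is distributed as $\max_z[z^\top(f-g)-\|z\|\|g'\|]$, which has the sign of $\|(f-g)_+\|-\|g'\|$. Over the unit ball, $P_2$ is no larger. Therefore
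$$\mathbb P(\text{no }\|e\|\le1\text{ has }Ge\ge f)\le2\,\mathbb P(\|(f-g)_+\|\ge\|g'\|), \tag{5}$$
$$\mathbb P(\text{some }\|e\|=1\text{ has }Ge>f)\le2\,\mathbb P(\|(f-g)_+\|\le\|g'\|). \tag{6}$$
Both norms on the right are $1$-Lipschitz, and $\|g'\|$ concentrates at $\sqrt d$.

**Lemma A.2.** *We have $D_-\le D+O_{\mathbb P}(1)$ and $D_+\le\sqrt{d/m}+O_{\mathbb P}(1)$. If $\delta=\infty$, then $\|GG^\top/d-I\|_{\rm op}\to0$ in probability. For fixed $\varepsilon\in(0,1)$, each statement below holds with probability tending to one.*

- *(G1) If $\delta>1/2$, there is a constant $\tau>0$ such that some $\|e\|\le1$ has $g_i^\top e\ge\tau\sqrt{d/n}$ for all $i$.*
- *(G2) If $q_\infty>0$ and $\delta_*<\delta<\infty$, there are constants $\tau>0$ and $b_0$ such that some $\|e\|\le1$ has $g_i^\top e+b_0s_i\ge\tau$ for all $i$.*
- *(G3) Let $q_\infty>0$, $\delta<\delta_*$ and $\tau=(\sqrt{\delta_*}-\sqrt\delta)/2$. For each fixed $b_0$ there is a constant $\beta>0$ such that every unit $e$ has $g_i^\top e+b_0s_i\le-\tau$ for at least $\beta n$ indices.*
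- *(G4) Let $q\to0$, and fix $\tau>0$ with $\mathbb E(N-\tau)_+^2>\delta$. There is a constant $\beta>0$ such that every unit $e$ has $g_i^\top e\le-\tau$ on a fraction at least $\beta$ of $S$.*
- *(G5) Let $q\to0$ and $D=O(T)$. For every unit $e$ and every $\tau\in[0,(1-\varepsilon)T]$, we have $g_i^\top e\le-\tau$ on a fraction at least $\Phi(-\tau)/2$ of $S$.*
- *(G6) Let $q\to0$ and $D\to\infty$. For every probability vector $\omega$ on $S$, with $H(\omega)=\sum\omega_i\log(m\omega_i)$, some $\|e\|\le1$ satisfies*
$$\min_{i\in L}g_i^\top e\ge(1-\varepsilon)D,\qquad\sum_{i\in S}\omega_ig_i^\top e\ge-(1+\varepsilon)\min\{\sqrt{2H(\omega)},T\}-C_\varepsilon.$$

*Proof.* The opening claims are the singular value bound.

For (G1), take $f_i=\tau\sqrt{d/n}$ in (5). Then $\mathbb E\|(f-g)_+\|\le\tau\sqrt d+\sqrt{n/2}\le(1-\tau)\sqrt d$ for small $\tau$.

For (G2), take $f_i=\tau-b_0s_i$, where $b_0$ attains $\delta_*$ and $0<\tau<\sqrt\delta-\sqrt{\delta_*}$. Then $\mathbb E\|(f-g)_+\|\le(\sqrt{\delta_*}+\tau+o(1))\sqrt n$, and (5) applies.

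For (G3) take $f_i=-\tau-b_0s_i$, and for (G4) take $f_i=-\tau$ on $S$. In both cases $f$ is bounded and $\lim n^{-1}\mathbb E\|(f-g)_+\|^2>\delta$. Deleting at most $\beta n$ coordinates changes this limit by $O(\beta)$. By (6), the probability that some unit $e$ has $Ge>f$ on a given remaining set is at most $e^{-c_0n}$, with $c_0>0$ independent of small $\beta$. There are $e^{O(n\beta\log(1/\beta))}$ such sets, so a union bound proves both claims.

For (G5), half-spaces have VC dimension $d+1=O(kT^2)$, and $\Phi(-(1-\varepsilon)T)\ge q^{1-\varepsilon}$. Take $t^2=q^{1-\varepsilon}/4$ in the relative inequality. The failure probability is at most $4\exp(O(kT^4)-kq^{-\varepsilon}/32)\to0$.

For (G6), first take $f_i=(1-\varepsilon)D$ on $L$ and $f_i=-T$ on $S$. Then
$$\mathbb E\|(f-g)_+\|^2\le(1-\varepsilon)^2d+k+me^{-T^2/2}\le(1-\varepsilon)^2d+2k.$$
Since $k=o(d)$, (5) supplies a vector that works whenever $\sqrt{2H(\omega)}\ge T$.

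For the remaining $\omega$, use the shortest $e$ satisfying the constraints on $L$. It has norm at most one and depends only on $G_-$. So the variables $N_i=g_i^\top e/\|e\|$, $i\in S$, are independent standard normals. The Gibbs variational inequality and the law of large numbers give, simultaneously for all $\omega$,
$$\sum_{S}\frac{\omega_iN_i^2}{2(1+\varepsilon)^2}\le H(\omega)+\log\frac1m\sum_Se^{N_i^2/(2(1+\varepsilon)^2)}\le H(\omega)+C_\varepsilon.$$
Cauchy–Schwarz finishes the proof. ∎

**Reduction to deterministic sequences.** A diagonal argument gives events of probability arbitrarily close to one on which two things hold. The $O_{\mathbb P}(1)$ terms are bounded, and the other estimates of Lemma A.2 hold eventually for every rational choice of their free constants. It suffices to prove the claims about $u_\pm/r$ for every sequence of samples from these events. From Section A.4 on we fix such a sequence and pass to subsequences freely.

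### A.3 Proof of Part 0

A misclassified example has $\pi_i\ge1/2$, and $\sum_i\pi_i=n\lambda c$. So there are at most $4n\lambda\Lambda=4ke^{-M}$ errors.

Put $K=(1+\sigma^4)\Lambda^2\log^2n$. The additional hypothesis says $n\lambda\Lambda K=o(k)$. If $4n\lambda\Lambda<1$ we are done, so we may assume $K=o(k)$.

Let $F'$ be the objective (1) without its $i$th loss. Primes denote quantities at its minimizer, which is independent of $g_i$. With probability tending to one, for all $i$ and all $j\ne i$,
$$|g_i^\top v'|\le2r'\sqrt{\log n},\qquad|g_j^\top g_i|\le3\|g_i\|\sqrt{\log n},$$
$$\|\bar g'_\pm\|^2\lesssim(d+\log n)/k,\qquad D'_\pm\lesssim D+\sqrt{\log n}.$$
Lemma A.1 applies to $F'$. It gives $r'\le2\sigma\Lambda$, $r'\le2\sigma^2\Lambda\max_\pm\|\bar g'_\pm\|$ and $u'_\pm\ge1-2r'D'_\pm$. Hence the held-out margin satisfies $t_i'\ge1-\Xi$, where
$$\Xi^2=C\sigma^2(1+\sigma^2)\Lambda^2(d+\log n)\frac{\log n}k.$$

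If $d\le100\log n$, then $\Xi^2=O(K/k)=o(1)$. Including an example in the objective cannot increase its own loss, so $t_i\ge t_i'>0$.

If $d>100\log n$, we may also assume $\|g_i\|^2\ge d/2$ for all $i$. Add $\Xi g_i/\|g_i\|^2$ to $v'$. The $i$th margin becomes at least $1$, and every other margin moves by $O(\Xi\sqrt{\log n/d})=o(1)$. We have $\ell''(t+s)\le e^{|s|}/(1+e^t)$ (compare Bach, 2010) and $n^{-1}\sum_{j\ne i}\pi_j'\le2\lambda\Lambda$. The gradient of $F'$ vanishes at its minimizer, so by Taylor's theorem $F'$ increases by at most
$$C\lambda\frac{\Xi^2}d\,(\sigma^{-2}+\Lambda\log n)=O(\lambda\Lambda K/k)=o(1/n).$$
Comparing this point with $\hat w$ gives $\ell(t_i)\le\ell(1)+o(1)<\log2$, uniformly in $i$. ∎

### A.4 Proofs of Parts 1 and 2(b)

**Part 2(b).** By (G1) and Lemma A.1(b), $r\ge\tau\sigma^2c\sqrt{d/n}$. By (4), $|u_\pm|\le(1+\gamma^2)c$. Thus $|u_\pm|/r=O(1/\nu)=O(1)$. ∎

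**Part 1.** Here $D_\pm=O(1)$. We first show
$$|b|=O(1+r),\qquad c+r\to\infty. \tag{7}$$
Suppose $A\ge B$. Then $b\ge0$ and $\mu_+\le\mu_-+O(1)$, and Lemma A.1(b) gives $\bar h_+\ge-D_-$. By Lemma A.1(c,e),
$$u_+-rD_-\le\mu_+\le u_-+O(1+r).$$
This bounds $b$, and the case $B\ge A$ is symmetric. The second claim in (7) follows from $\mu_-\le c+O(1+r)$.

*If $\sigma_\infty=0$.* Then $r\le\sigma^2c\max_\pm D_\pm=o(c)$. By (7), $u_\pm\sim c\gg r$, which is the core phase.

*If $\delta>\delta_*$ and $\sigma_\infty>0$.* By (G2), $\tau c\le r/\sigma^2+b_0b/\gamma^2=O(1+r)$. So $r\to\infty$ and $|u_\pm|=O(r)$, which is the noisy phase.

*If $\delta<\delta_*$.* Suppose $r\to\infty$. We may assume that $b/r$ converges. Apply (G3) with a rational $b_0$ within $\tau/4$ of the limit. A fixed fraction of all examples then has $t_i\le c-\tau r/2$.

The proofs of Lemma A.1(c,d) also apply to the whole sample, with $\mu=\log(1/(\lambda c))$. They give
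$$c^2\le\|\hat w\|^2=\sum_i\alpha_it_i\le c\mu,\qquad\mu\le c-\tau r/2+O(1),$$
a contradiction. So $r=O(1)$, and (7) gives $u_\pm\to\infty$, which is the core phase. ∎

### A.5 Proof of Part 2(a) for a Sizeable Minority

Here $q_\infty>0$, $\delta=\infty$ and $\nu\to0$. Put $\kappa=\sigma^2d/n$ and $\xi=\sigma^2d\,\alpha$. Write $GG^\top=d(I+E)$, so that $\|E\|_{\rm op}\to0$ and $Gv=\xi+E\xi$. Let $\bar\xi$ replace each entry of $\xi$ by its group average, which is $\xi_+=\kappa A/p$ or $\xi_-=\kappa B/q$.

Chebyshev's sum inequality in each group gives $\langle\xi-\bar\xi,Gv\rangle\le0$. Hence $\|\xi-\bar\xi\|\le\|E\|_{\rm op}\|\xi\|$. Since $r^2\sim\|\xi\|^2/d$, it follows that
$$\|\xi\|\asymp\sqrt n\,\kappa c,\qquad\|Gv-\bar\xi\|=o(\sqrt n\,\kappa c),\qquad r\asymp\kappa c\sqrt{n/d}.$$
At least half of each group has $t_i=u_\pm+\xi_\pm+o(\kappa c)$, so Lemma A.1(d) gives
$$\mu_\pm\le u_\pm+\xi_\pm+o(\kappa c)+O(1).$$
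Lemma A.1(c) and Cauchy–Schwarz give
$$\mu_+\ge u_++\xi_+-o(\kappa c^2/A),\qquad\mu_-\ge u_-+\xi_--o(\kappa c^2/B).$$

If $B/A\to0$, these bounds imply $\mu_--\mu_+\le O(1)$. This contradicts $\mu_--\mu_+=\log(qA/(pB))$. The case $A/B\to0$ is excluded in the same way. So $A\asymp B$ and $\mu_+-\mu_-=O(1)$, and therefore
$$2b+\xi_+-\xi_-=o(\kappa c)+O(1).$$
Adding the upper bounds on $\mu_\pm$ shows that $(1+\kappa)c\to\infty$. The right side is thus $o((1+\kappa)c)$. By (4),
$$\xi_+-\xi_-=\frac\kappa{2pq}\Big(\frac b{\gamma^2}-(p-q)c\Big).$$
With $\Gamma=(\gamma^{-2}+4pq/\kappa)^{-1}$, solving for $b$ gives
$$u_\pm/c=1\pm(p-q)\Gamma+o(1+\Gamma).$$

The ratio $r/c\asymp\sigma^2\sqrt{d/n}$ is both $o(\kappa)$ and $o(\gamma^2)$, so it is $o(\Gamma)$. The phase is therefore core if $\lim(p-q)\Gamma<1$ and spurious if $\lim(p-q)\Gamma>1$. Finally, $\eta\to0$ and $W(\eta)\to1$, so $\chi_\infty-1=\lim[\Gamma^{-1}-(p-q)]$. ∎

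### A.6 The Dual Weights for a Rare Minority

From now on $q\to0$, so $T\to\infty$. The majority weights need no longer be nearly equal, and we control them through their relative entropy $H$. Put
$$X=-\bar h_+,\qquad Z=\min\{\sqrt{2H},T\},\qquad R=\min\{r,T\},\qquad\zeta=R/D.$$
Then $\phi(r)=rR-R^2/2$, and Lemma A.1(b) reads
$$r/\sigma^2+AX=B\bar h_-\le BD_-,\qquad X\ge-D_+. \tag{8}$$
If $D\to\infty$, then $D_-\le(1+o(1))D$ and $D_+=o(D)$.

If $D=O(T)$, then (G5) and Lemma A.1(c,d) give
$$r\tau-\frac{\tau^2}2-\tau-3\ \le\ u_+-\mu_+\ \le\ rX-H\qquad\text{for }0\le\tau\le(1-\varepsilon)T. \tag{9}$$
Here we used $\Phi(-\tau)\ge e^{-(\tau+1)^2/2}/\sqrt{2\pi}$. The hypothesis of Lemma A.1(d) holds because $e^{\mu_+}\gg1/q$.

**Lemma A.3.**

- *(i) If $D=O(1)$ and $B=O(A)$, then $r=O(1)$.*
- *(ii) If $D\to\infty$ and $B=o(A)$, then $\zeta\to0$ and $r=o(\sigma^2AD)$.*
- *(iii) If $D\to\infty$ and $A=O(B)$, then $\bar h_-\sim D$.*
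- *(iv) If $D\to\infty$ and $A\asymp B$, then $\zeta=O(1)$. With $\mathcal E=rD+\min\{M,T\}$,*
$$\frac r{\sigma^2D}=B-A\zeta+o(c), \tag{10}$$
$$\mu_-=u_-+rD+o(\mathcal E), \tag{11}$$
$$\mu_+=u_+-\phi(r)+o(\mathcal E). \tag{12}$$

*Proof.* When $D=O(T)$, we have
$$R\le3X+O(1). \tag{13}$$
For $R\ge1$, take $\tau=R/2$ in (9) and divide by $r$. For $R<1$, use $X\ge-D_+=-O(1)$.

(i) By (8), $X\le O(1)$. Now use (13) and $T\to\infty$.

(ii) By (8), $X=o(D)$ and $r=o(\sigma^2AD)$. If $T=o(D)$, then $\zeta\to0$ trivially. Otherwise use (13).

(iii) Apply (G6) to $\omega_i=\alpha_i/A$ and insert the resulting vector in Lemma A.1(b). Since $\varepsilon$ is arbitrary and $A=o(BD)$, (8) gives
$$B(D-\bar h_-)+A(X-Z)\le o(BD+AZ). \tag{14}$$
We claim that $X\ge Z-o(Z+D)$. If $Z=o(D)$, this follows from $X\ge-D_+$. Otherwise $D=O(T)$ and $Z\to\infty$. Then (9), with $\tau=(1-\varepsilon)Z$ and $H\ge Z^2/2$, gives $X\ge(1-\varepsilon)Z$. This proves the claim.

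Since $AX\le BD_-$, the claim implies $AZ=O(BD)$. Each term on the left of (14) is therefore at least $-o(BD)$, while their sum is at most $o(BD)$. So both are $o(BD)$.

(iv) Part (iii) and Lemma A.1(c,e) give (11). The proof of (iii) also shows that $Z=O(D)$ and $X=Z+o(D)$. It remains to prove (12) and $Z=R+o(D)$, since (10) then follows from (8).

If $T=o(D)$, then $X$, $Z$ and $R$ are $o(D)$, and $\phi(r)=o(rD)$. Lemma A.1(c,e) gives $-2rD_+-O(1)\le u_+-\mu_+\le rX$, which proves (12).

If $D=O(T)$, then $R=O(D)$ by (13). Taking $\tau=(1-\varepsilon)R$ in (9), with $\varepsilon$ arbitrary, gives
$$\phi(r)-o(rD)-3\le u_+-\mu_+\le rZ-Z^2/2+o(rD).$$
Since $rZ-Z^2/2\le\phi(r)$, this proves (12). It also shows
$$\tfrac12(R-Z)^2+(r-R)(R-Z)=\phi(r)-(rZ-Z^2/2)\le o(rD)+3.$$
Both terms on the left are nonnegative, because $r>R$ implies $R=T\ge Z$. If $r=O(D)$, the first term gives $R-Z=o(D)$. If $r/D\to\infty$, the second does. ∎

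### A.7 Completing the Proof of Part 2(a)

Assume the hypotheses of part 2(a), with $q\to0$ and $\chi_\infty\ne1$.

**Step 1: eventually $B<A$.** Suppose $B\ge A$. Then $b\le0$ and $\mu_+-\mu_-\ge\log(p/q)\to\infty$.

If $D=O(1)$, then (8) gives $\bar h_-\ge-D_+$, so $\mu_-\ge u_--rD_+$. Inequality (9) with $\tau=D_+$ gives $\mu_+\le u_+-rD_++O(1)$.

If $D\to\infty$, then $\mu_-\ge u_-+(1-o(1))rD$ by Lemma A.3(iii). Lemma A.1(e) gives $\mu_+\le u_++o(rD)+O(1)$.

In either case $\mu_+-\mu_-\le2b+O(1)\le O(1)$, a contradiction. Consequently $b>0$ and $u_+\ge|u_-|$.

**Step 2: $D=O(1)$.** Here $\chi_\infty=\infty$. Lemma A.3(i) gives $r=O(1)$, and Lemma A.1(e) gives $u_\pm\to\infty$. The phase is core.

**Step 3: $D\to\infty$ and $B=o(A)$.**

*Suppose $\lim(\chi-\gamma^{-2})>0$.* We claim that $rD=o(M)$. If $\eta_\infty>0$, then $D=O(T)$ and $D^2=O(M)$. Lemma A.3(ii) gives $r=o(D)$, and the claim follows.

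If $\eta_\infty=0$, then $\sigma^2D^2W(\eta)=O(1)$. Moreover $W(\eta)\ge1+T^2/(2M)\sim\Lambda/M$. So Lemma A.3(ii) gives $rD=o(\sigma^2D^2\Lambda)=o(M)$.

By Lemma A.1(a,e), $u_\pm\ge(1-o(1))M\gg r$, so the phase is core. Since $u_->0$ and $B=o(A)$, (4) forces $\gamma_\infty\le1$. Hence $\chi_\infty>1$, in agreement with the theorem.

*Suppose $\chi-\gamma^{-2}\to0$.* Then $\gamma_\infty\ne1$ and $u_\pm\sim(1\pm\gamma^2)A$. These have the required signs and are of the same order, so it suffices to prove $r=o(u_+)$. By (8), Lemma A.1(c) and $\mu_-\le\mu_++\log(A/B)$,
$$r^2/\sigma^2+ArX\le B(\mu_--u_-)\le o\big(A(\mu_++u_+)\big). \tag{15}$$

If $\delta<1/2$, then (G4) and Lemma A.1(c,d) give $\tau r-O(1)\le u_+-\mu_+\le rX$ for a fixed $\tau>0$. Thus $u_+\to\infty$ and $\mu_+=O(u_+)$. Now (15) gives $r=o(u_+)$.

If $\delta\ge1/2$, then $\nu\to0$ and $D_+=O(\sqrt{d/n})$. Lemma A.1(e) gives $\mu_+=O(u_++rD_+)$. So (15) gives $r^2/\sigma^2\le O(ArD_+)+o(Au_+)$. Using $A=O(u_+/\gamma^2)$ and $\sigma^2/\gamma^2=O(\nu)$, we obtain
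$$(r/u_+)^2\le O(\nu)\,r/u_++o(\nu).$$
Again $r=o(u_+)$.

**Step 4: $D\to\infty$ and $A\asymp B$.** Now $\mu_+-\mu_-=T^2/2+O(1)$. Subtracting (11) from (12) gives
$$2b\sim T^2/2+\phi(r)+rD=rD\,W(\zeta). \tag{16}$$
Define
$$J(z)=z+\frac{1+z}{\gamma^2}+\frac4{\sigma^2D^2W(z)},\qquad0<z\le T/D,$$
so that $\chi_\infty=\lim J(\eta)$. Insert (16), $2A=c+b/\gamma^2$ and $2B=c-b/\gamma^2$ into (10). This yields
$$1-\zeta+o(1)=(1+o(1))\,\frac bc\,\big(J(\zeta)-\zeta\big). \tag{17}$$
On $(0,T/D]$, $W$ decreases and $zW(z)$ increases. Hence $J$ increases and $J(z)/z$ decreases. In particular, $z\le(1+o(1))z'$ implies $J(z)\le(1+o(1))J(z')$.

Next we show that
$$\mu_-=M+O(1)\qquad\text{or}\qquad u_-\le-\mu_-/2. \tag{18}$$
If $c\ge\Lambda/8$, then $B\asymp\Lambda$ and the first alternative holds. Otherwise $2c\le\mu_+/3$ by Lemma A.1(a). By (11), $\mathcal E=O(\mu_++u_+)$, so (12) gives $u_+\ge(1-o(1))\mu_+$. Then $u_-=2c-u_+\le-\mu_+/2\le-\mu_-/2$.

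Let $U=\lim u_-/M\in[-\infty,\infty]$.

- If $U\ge0$, then $c\ge\Lambda/8$ and $\mu_-=M+O(1)$. By (11), $rD\le(1+o(1))M$, so $\zeta\le(1+o(1))\eta$. Also $b/c=1-u_-/c\le1+o(1)$. By (17), $J(\zeta)\ge1-o(1)$, and so $\chi_\infty\ge1$.
- If $U\le0$, then (11) gives $rD\ge(1-o(1))M$, so $\zeta\ge(1-o(1))\eta$. By (16), $b\gtrsim M$, so $c/b=1+u_-/b\le1+o(1)$. By (17), $J(\zeta)\le1+o(1)$, and so $\chi_\infty\le1$.

Thus $\chi_\infty>1$ forces $U>0$, and $\chi_\infty<1$ forces $U<0$. In both cases $M=O(|u_-|)$, and (18) gives $\mu_-=O(|u_-|)$. Then (11) gives $r=O(|u_-|/D)=o(|u_-|)$. Since $u_+\ge|u_-|$, the phase is core in the first case and spurious in the second. ∎

### A.8 Proofs of the Corollaries

For Corollary 2.3, if $\delta<\infty$ then Lemma A.1(e) gives $u_-\ge-O(r)$, which excludes the spurious phase. If $\delta=\infty$, apply part 2 with the value of $\chi_\infty$ computed in Section A.5.

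For Corollary 2.4, if $D=O(1)$ then $\chi_\infty=\infty$ and $d/d_{\rm ERM}\to0$. If $D\to\infty$, the last term of $\chi$ vanishes, and
$$\chi-1=(1-\gamma^{-2})(\theta\eta-1)+o(1).$$
Since $\theta\eta=\min\{\theta kM/d,\ (\theta^2kT^2/d)^{1/2}\}$, the claim follows. ∎

## Appendix B: Proof of Theorem 3.1

Define $\pi_i$ and $\alpha_i$ from the shifted margins $t_i+s_i\Delta$. Equation (4) is unchanged. The shifted loss at $(\Lambda,0,0)$ is at most $\lambda(pe^{-\Delta}+qe^{\Delta})=\lambda$. Hence Lemmas A.1 and A.3 hold, with the same proofs, after replacing $t_i$ by $t_i+s_i\Delta$ and $u_\pm$ by $u_\pm\pm\Delta$. The test errors remain $\Phi(-u_\pm/r)$.

**Proof of Part 1.** Here $\Delta=O(1)$. The margin inequalities in Sections A.4 and A.5 change by $O(1)$, and $c\le\mu$ becomes $c\le\mu+O(1)$. Those arguments already allow additive constants. ∎

**Proof of Part 2.** Since $\delta=0$, (G4) holds for every fixed $\tau>0$. Lemma A.1(a,d) gives $u_+\ge M+\tau r-C_\tau$. Therefore
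$$u_+\to\infty,\qquad r=o(u_+). \tag{19}$$
By (4),
$$u_+=(\gamma^2+1)(A-B/\theta),\qquad u_-=(\gamma^2+1)(B-A/\theta). \tag{20}$$
In particular $B=O(A)$. Note also that $\mu_-+\Delta=\log(p/(\lambda B))\ge(1-o(1))\Lambda$.

If $D=O(1)$, then $d/d_{\rm MAT}\to0$. Lemma A.3(i) and Lemma A.1(e) give $r=O(1)$ and $u_-\to\infty$, so the phase is core. Assume from now on that $D\to\infty$, and put $\eta'=\min\{\Lambda/D^2,T/D\}$.

*Below the threshold, $\lim\theta\eta'>1$.* Suppose $u_-\le o(\Lambda)$. Lemma A.1(e) gives $rD\ge(1-o(1))\Lambda$, so $\zeta\ge(1-o(1))\eta'$. Lemma A.3(ii) then excludes $B=o(A)$. By (10), $B/A\ge\zeta-o(1)$, so (20) gives $u_-\gtrsim u_+$. By (12) and $\phi(r)\ge\zeta rD/2$,
$$u_+\ge M-2+\zeta rD/2-o(\mathcal E)\gtrsim\Lambda.$$
This contradicts $u_-\le o(\Lambda)$. Hence $u_-\gtrsim\Lambda$ and $u_+\le2c\le4\Lambda$. By (19), the phase is core.

*Above the threshold, $\lim\theta\eta'<1$.* Suppose $u_-\ge-o(u_+)$. Then $u_+\le(2+o(1))c=O(\Lambda)$, so $c\to\infty$ and $r=o(c)$ by (19). By (20), $B/A\ge1/\theta-o(1)$. Thus $A\asymp B$, $B\to\infty$ and $\mu_-+\Delta\le\Lambda$.

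Equation (11) gives $rD\le(1+o(1))\Lambda$, so $\zeta\le(1+o(1))\eta'$. Since $\sigma_\infty>0$, (10) gives $B/A=\zeta+o(1)$. This contradicts $\lim\theta\eta'<1$. Hence $-u_-\gtrsim u_+\gg r$, and the phase is spurious. ∎
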